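\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\operatorname{id}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\FF}{\mathbb F}
\allowdisplaybreaks

\title{Oblivious Transfer from Every Nontrivial Finite-Dimensional Quantum Channel with Only Classical Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine which finite-dimensional memoryless quantum channels allow oblivious transfer when the only other resource is public classical communication. Security is statistical and simulation-based, against either party behaving maliciously. Call a channel $\cN$ regular if $\cN\circ\cG\circ\cN=\cN$ for some channel $\cG$. Over a regular channel, oblivious transfer is impossible, even with a noiseless quantum link. Over every other channel, including those that break entanglement, oblivious transfer of classical strings is possible at a positive rate. Oblivious transfer of quantum states has positive capacity exactly when the channel is not regular and has positive two-way assisted quantum capacity. We prove a corresponding dichotomy for shared bipartite states, with a suitable choice of sender. The proofs rest on a structure theorem: two uses of any non-regular channel provide a binary symmetric channel that the sender cannot improve and whose input the receiver cannot always learn.
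\end{abstract}

\section{Introduction}

In oblivious transfer, Alice has two messages and Bob obtains the one he selects. He must not learn the other message, and she must not learn his selection. The task suffices for all secure two-party computation \cite{kilian}, but it cannot be performed with information-theoretic security over noiseless links, classical or quantum \cite{mayers,lo}.

For classical channels, it is known exactly which noise removes this obstacle. Every discrete memoryless channel that is not equivalent to a noiseless one gives oblivious transfer \cite{ck,cmw}, and does so at a positive rate against malicious parties \cite{ikopsw}. Chou \cite{chou} recently studied oblivious transfer of quantum states from a noisy quantum channel and public classical communication, and solved his model for the erasure channel. His protocols depend on flags that tell Bob which qubits were lost. They leave open the question that motivates the model: \emph{which quantum channels allow oblivious transfer at all?}

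We answer this question for finite-dimensional channels, under statistical simulation-based security. The obstruction is a single equation,
\begin{equation}
\cN\circ\cG\circ\cN=\cN\quad\text{for some channel }\cG. \label{eq:regular}
\end{equation}
If \eqref{eq:regular} holds, oblivious transfer is impossible. If it fails, classical strings can be transferred at a positive rate. Quantum states can then be transferred at a positive rate if and only if the channel can also distribute entanglement at a positive rate. For example, a qubit-to-qubit channel has positive quantum-state oblivious transfer capacity exactly when it is neither unitary nor entanglement breaking. We also characterize the shared bipartite states that give oblivious transfer.

The first challenge is that a malicious Alice can send arbitrary entangled inputs. We let Bob make a two-outcome measurement, and let honest Alice use the inputs that make one outcome least and most likely. Every strategy of Alice then reduces to choosing the inputs of a binary symmetric channel. This is useful if the two honest output states are not orthogonal, since a malicious Bob then cannot distinguish them perfectly. Our structure theorem shows that such a measurement exists on two uses of $\cN$ exactly when \eqref{eq:regular} fails. One use does not always suffice.

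The second challenge is that a malicious Bob can store the outputs and measure them jointly, and may learn far more than an honest Bob. We encode bits in nearly balanced words. Each word reveals almost nothing to any receiver, yet on a rare event it gives honest Bob a fixed advantage. Interactive hashing prevents Bob from exploiting such rare events for both messages. Finally, Alice can tamper with a few words without being detected. Bob therefore shares his choice among many blocks with an algebraic-geometric code, which keeps the rate positive.

The converse is short. Under \eqref{eq:regular}, the parties can produce the noise themselves without either gaining an advantage, so the attack on noiseless protocols applies.

\emph{Related work.} Winter, Nascimento, and Imai \cite{wni} asked whether general noisy quantum channels allow commitment. Commitment capacities are known for classical-quantum channels \cite{hw} and for a class of Heisenberg--Weyl channels \cite{chou2}, under restrictions on the protocols. Commitment yields oblivious transfer when a quantum link is available \cite{bbcs,unruh}, but an entanglement-breaking channel cannot supply a noiseless one. For resources with two inputs, such a link can decide whether oblivious transfer is possible \cite{dfls}. Our results show that for channels and shared states it never does. Complete classical two-input resources are characterized in \cite{kmps}. Equation \eqref{eq:regular} is a channel version of the splittability condition of \cite{pr}, and the algebraic form that we derive from it is of the type found in \cite{ki}.

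The binary channel that we extract is a quantum analogue of the elastic channels of \cite{kms}. Cascudo, Damg{\aa}rd, Lacerda, and Ranellucci \cite{cdlr} obtained oblivious transfer from every nontrivial classical elastic channel, and our use of rare events adapts their approach. We also borrow the statistical test on the sender from \cite{cmw}, the use of interactive hashing from \cite{cs,chou}, the conjugate-basis view of privacy amplification from \cite{koashi}, and the use of multiplicative codes from \cite{cc,hikn}. The new elements are the structure theorem, a positive-rate protocol with simulators for quantum adversaries, and the resulting characterizations.

Section~\ref{sec:model} defines the model and Section~\ref{sec:main} states the results. Section~\ref{sec:structure} proves the structure theorem. Sections~\ref{sec:ach} and~\ref{sec:conv} prove the achievability and converse for strings. Sections~\ref{sec:qot} and~\ref{sec:states} treat quantum messages and shared states, and Section~\ref{sec:concl} concludes.

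\section{Notation}

Write $[n]\triangleq\{1,\ldots,n\}$, and let $h$ be the binary entropy in bits. Quantum systems are finite-dimensional, except in Remark~\ref{rem:robust}. A channel is a completely positive (CP), trace-preserving map, and $\cN^\dagger$ is the adjoint of $\cN$. The algebra of $d\times d$ complex matrices is $\mathbb M_d$. A Hermitian operator $x$ has positive and negative parts $x_\pm\geq0$, and $|x|=x_++x_-$. States $\rho,\sigma$ are $\nu$-close if $\frac12\|\rho-\sigma\|_1\leq\nu$. Their fidelity is $F(\rho,\sigma)\triangleq\|\sqrt\rho\sqrt\sigma\|_1$. We use Uhlmann's theorem, the bound $F\geq1-\frac12\|\rho-\sigma\|_1$, and the gentle measurement lemma \cite{watrous}.

The two-way assisted quantum capacity $Q_2(\cN)$ is the highest rate at which $\cN$ and classical communication simulate noiseless qubits with vanishing diamond-norm error. By teleportation, it is also the highest rate at which they generate Bell pairs.

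\section{Problem Statement}\label{sec:model}

\begin{definition}
In an $(n,m)$ protocol over $\cN:A\to B$, Alice has inputs $A_0,A_1$ and Bob has a choice $C\in\{0,1\}$. The inputs are $m$-qubit systems for \emph{quantum-state} oblivious transfer, and classical $m$-bit strings for \emph{string} oblivious transfer. The parties share nothing initially. They have $n$ independent uses of $\cN$, whose environment neither can access, and finitely many rounds of public classical communication, with transcript $M$. Bob produces an output $B_{\rm out}$, which is $\bot$ if $M$ records an abort. A missing or invalid message causes an abort.
\end{definition}

A corrupted party is fixed in advance and may apply any quantum operations. Its initial and final registers are $Z$ and $V$, and $R$ is an arbitrary reference system.

\begin{definition}\label{def:secure}
A protocol is \emph{$\nu$-secure} if the following conditions hold.
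\begin{enumerate}
\item \emph{Correctness.} When both parties are honest and $C=c$, the state of $B_{\rm out}R$ is $\nu$-close to $\rho^{A_cR}$ for every input $\rho^{A_0A_1R}$.
\item \emph{Corrupted Bob.} Every strategy has a simulator that takes $Z$, selects $c'$, receives only $A_{c'}$, and outputs $VM$. For every $\rho^{A_0A_1ZR}$, the real and simulated states of $VMR$ are $\nu$-close.
\item \emph{Corrupted Alice.} Every strategy has a simulator, which is a channel $Z\to A_0'A_1'VM$. In the simulation, $B_{\rm out}$ is $A_C'$, or $\bot$ if $M$ records an abort. For every $\rho^{CZR}$ with $C$ classical and uniform, the real and simulated states of $CB_{\rm out}VMR$ are $\nu$-close.
\end{enumerate}
\end{definition}

Conditions 2 and 3 are the malicious security condition of \cite{chou}. That paper also requires exact correctness and exact privacy in successful honest executions. We do not impose those requirements, so its capacity formula concerns a different definition. Parties and simulators are computationally unbounded.

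\begin{definition}
A rate $r$ is achievable if, for every $\nu>0$ and all large $n$, a $\nu$-secure $(n,\lfloor nr\rfloor)$ protocol exists. The supremum of achievable rates is $C_{\rm OT}(\cN)$ for strings and $C_{\rm QOT}(\cN)$ for quantum states.
\end{definition}

\section{Main Results}\label{sec:main}

\subsection{Structure of Regular Channels}

\begin{definition}
A channel $\cN$ is \emph{regular} if it satisfies \eqref{eq:regular}. Two input states $\rho_0,\rho_1$ are an \emph{extremal pair} for a channel $\cT$ if there is a Hermitian $O$ such that $\cT^\dagger(O)$ is not a multiple of $I$, and $\rho_0$ and $\rho_1$ are supported in its lowest and highest eigenspaces, respectively. The channel $\cT$ is \emph{sharp} if $\cT(\rho_0)$ and $\cT(\rho_1)$ are orthogonal for every extremal pair.
\end{definition}

Regularity is a semidefinite feasibility problem in the Choi operator of $\cG$.

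\begin{theorem}\label{thm:structure}
A finite-dimensional channel $\cN$ is regular if and only if $\cN\otimes\cN$ is sharp. In that case, the support of $\cN(I)$ decomposes as $\bigoplus_j\mathbb C^{d_j}\otimes\mathcal H_j$, and the range of the linear map $\cN$ is
\begin{equation}
\textstyle\bigoplus_j\mathbb M_{d_j}\otimes\tau_j \label{eq:range}
\end{equation}
for some full-rank states $\tau_j$ on $\mathcal H_j$.
\end{theorem}
\begin{proof} See Section~\ref{sec:structure}. \end{proof}

Two uses are needed. Let $\cN$ discard one of two qubits restricted to their symmetric subspace. Its extremal pairs are $|v\rangle^{\otimes2}$ and $|v^\perp\rangle^{\otimes2}$, so it is sharp. Its range is $\mathbb M_2$, so \eqref{eq:regular} would give $\cN\circ\cG=\id$. Then $\cG$ would clone every pure qubit state, which is impossible.

\subsection{Oblivious Transfer over Channels}

\begin{theorem}\label{thm:ot}
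Let $\cN$ be a finite-dimensional channel.
\begin{enumerate}[(i)]
\item If $\cN$ is not regular, then $C_{\rm OT}(\cN)>0$. More precisely, there are $(n,\Omega(n))$ string protocols that are $2^{-\Omega(n^{1/5})}$-secure, with constants depending on $\cN$.
\item If $\cN$ is regular, no protocol with $m\geq1$ is $\frac1{200}$-secure, for any $n$. This remains true if the parties also have a noiseless quantum link and share a pure state.
\end{enumerate}
\end{theorem}
\begin{proof} See Section~\ref{sec:ach} for (i) and Section~\ref{sec:conv} for (ii). \end{proof}

\begin{theorem}\label{thm:qot}
For every finite-dimensional channel $\cN$,
\[
\tfrac14\min\{C_{\rm OT}(\cN),Q_2(\cN)\}\leq C_{\rm QOT}(\cN)\leq\min\{C_{\rm OT}(\cN),Q_2(\cN)\}.
\]
Hence $C_{\rm QOT}(\cN)>0$ if and only if $\cN$ is not regular and $Q_2(\cN)>0$.
\end{theorem}
\begin{proof} See Section~\ref{sec:qot}. \end{proof}

\begin{corollary}\label{cor:qubit}
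Let $\cN$ have qubit input and output. Then $C_{\rm OT}(\cN)=0$ exactly when $\cN$ is constant, is unitary, or measures in an orthonormal basis and records the result in an orthonormal basis. Moreover, $C_{\rm QOT}(\cN)>0$ exactly when $\cN$ is neither unitary nor entanglement breaking.
\end{corollary}
\begin{proof} See Appendix~\ref{app:qubit}. \end{proof}

\subsection{Oblivious Transfer from Shared States}

Now replace the $n$ channel uses by $n$ copies of a state $\rho^{AB}$. Call $\rho$ \emph{trivial} if its local supports decompose as $\bigoplus_jA_j\otimes A_j'$ and $\bigoplus_jB_j\otimes B_j'$ so that
\begin{equation}
\rho=\textstyle\bigoplus_jp_j\,\psi_j^{A_jB_j}\otimes\alpha_j^{A_j'}\otimes\beta_j^{B_j'},\qquad\text{with every $\psi_j$ pure.} \label{eq:trivial}
\end{equation}
Such a state consists of a label known to both parties, a pure state, and local noise.

\begin{theorem}\label{thm:states}
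Let $\rho$ be a finite-dimensional bipartite state. If $\rho$ is trivial, no protocol with $m\geq1$ is $\frac1{200}$-secure, whichever party is the sender, even with a noiseless quantum link. Otherwise, its string oblivious transfer capacity is positive for at least one choice of sender.
\end{theorem}
\begin{proof} See Section~\ref{sec:states}. \end{proof}

\section{Proof of Theorem~\ref{thm:structure}}\label{sec:structure}

Let $\cT\triangleq\cN\otimes\cN$. Suppose first that $\cN$ is regular, so that $\cT\circ\cG'\circ\cT=\cT$ with $\cG'=\cG\otimes\cG$. Take an extremal pair, and let $\lambda_0<\lambda_1$ be the extreme eigenvalues of $\cT^\dagger(O)$. The operator $P\triangleq(\cT^\dagger(O)-\lambda_0I)/(\lambda_1-\lambda_0)$ satisfies $0\leq P\leq I$ and lies in the range of $\cT^\dagger$. Hence $\cT^\dagger(\cG'^\dagger(P))=P$. The measurement operator $\cG'^\dagger(P)$ therefore has probability $x$ on $\cT(\rho_x)$ for $x\in\{0,1\}$, and $\cT$ is sharp.

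For the rest of this section, suppose that $\cT$ is sharp. Restrict the output space to the support of $\sigma\triangleq\cN(I)$. Let $\cR$ be the range of $\cN$. It is closed under adjoints, and $\cT$ has range $\cR\otimes\cR$. If $\dim\cR=1$, then $\cN$ is constant and both claims hold. So assume $\dim\cR\geq2$.

\begin{lemma}\label{lem:parts}
If $w\in\cR\otimes\cR$ is Hermitian and traceless, then $w_+$ and $w_-$ are images under $\cT$ of positive semidefinite operators. If $x\in\cR$ is Hermitian, then $x_\pm\in\cR$.
\end{lemma}
\begin{proof}
Let $w\neq0$, and choose a Hermitian $y$ of least trace norm with $\cT(y)=w$. By the Hahn--Banach theorem, some Hermitian $P$ of operator norm one is orthogonal to $\ker\cT$ and satisfies $\Tr[Py]=\|y\|_1$. Thus $P=\cT^\dagger(O)$ for a Hermitian $O$, and $y_\pm$ is supported in the $\pm1$ eigenspace of $P$. Both $y_\pm$ are nonzero because $\Tr y=0$. After normalization they form an extremal pair. So $\cT(y_+)$ and $\cT(y_-)$ are orthogonal, which forces $\cT(y_\pm)=w_\pm$.

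For the second claim, take a nonzero traceless Hermitian $\delta\in\cR$. The first claim gives $|x|\otimes|\delta|=|x\otimes\delta|\in\cR\otimes\cR$. A partial trace gives $|x|\in\cR$.
\end{proof}

\begin{lemma}\label{lem:module}
Let $x\in\cR$ be Hermitian and invertible, and let $s\triangleq x|x|^{-1}$. Then $sz\in\cR$ and $zs\in\cR$ for every $z\in\cR$.
\end{lemma}
\begin{proof}
We may assume $s\neq\pm I$. By Lemma~\ref{lem:parts},
\[
w\triangleq x\otimes\left(\frac{x_+}{\Tr x_+}-\frac{x_-}{\Tr x_-}\right)\in\cR\otimes\cR .
\]
This operator is traceless and invertible, and its sign is $s\otimes s$. Write $w=\sum_aw_aP_a$ for its spectral decomposition. The absolute value is differentiable at $w$. Differentiating $|w|^2=w^2$ shows that its derivative is
\[
\mathcal D(y)=\sum_{a,b}\frac{w_a+w_b}{|w_a|+|w_b|}P_ayP_b .
\]
For traceless Hermitian $y\in\cR\otimes\cR$, Lemma~\ref{lem:parts} gives $|w+\epsilon y|\in\cR\otimes\cR$, and hence $\mathcal D(y)\in\cR\otimes\cR$. Also $\mathcal D(w_+)=w_+$. These $y$, together with $w_+$, span $\cR\otimes\cR$. So $\mathcal D$ preserves $\cR\otimes\cR$.

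The coefficient in $\mathcal D$ is $1$ if $w_a,w_b>0$, is $-1$ if $w_a,w_b<0$, and lies strictly between these values otherwise. Let $P_\pm$ project onto the support of $w_\pm$. The maps $y\mapsto P_\pm yP_\pm$ are spectral projections of $\mathcal D$, hence polynomials in $\mathcal D$. They too preserve $\cR\otimes\cR$. Taking $y=z\otimes z$ gives
\[
sz\otimes sz+zs\otimes zs=2(P_+yP_+-P_-yP_-)\in\cR\otimes\cR .
\]
If $sz$ and $zs$ are linearly independent, applying their dual functionals to the second factor gives $sz,zs\in\cR$. Otherwise $zs=\pm sz$, because $s^2=I$. Then $2\,sz\otimes sz\in\cR\otimes\cR$, and the same conclusion follows.
\end{proof}

Let $\cC$ be the unital $*$-algebra generated by the signs $s$ in Lemma~\ref{lem:module}. Then $\cC\cR\cC\subseteq\cR$.

We claim that $\dim\cR\leq\dim\cC$. Let $z\in\cR$ be Hermitian and nonzero. For all small $\epsilon>0$, the operator $z+\epsilon\sigma$ is invertible, and its sign $s_\epsilon\in\cC$ satisfies $\Tr[s_\epsilon z]\to\|z\|_1>0$ as $\epsilon\to0$. Since $\cR$ and $\cC$ are closed under adjoints, no nonzero element of $\cR$ is orthogonal to $\cC$. This proves the claim.

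Write $\cC=\bigoplus_j\mathbb M_{d_j}\otimes I_{\mathcal H_j}$. Compressing $\sigma$ by the projection $|1\rangle\langle1|\otimes I$ of block $j$ shows that $|1\rangle\langle1|\otimes\tau_j\in\cR$ for some full-rank state $\tau_j$. Multiplying by matrix units gives $\mathbb M_{d_j}\otimes\tau_j\subseteq\cR$. These subspaces have total dimension $\dim\cC$, so \eqref{eq:range} follows.

It remains to construct $\cG$. Let $\Phi_j$ be the standard maximally entangled state on $\mathbb C^{d_j}\otimes\mathbb C^{d_j}$. The state $\Phi_j\otimes\tau_j\otimes\tau_j$ lies in $\cR\otimes\cR$. Since $\dim\cR\geq2$, some other state in $\cR\otimes\cR$ is orthogonal to it. Lemma~\ref{lem:parts}, applied to their difference, gives a state $\omega_j$ with
\[
(\cN\otimes\cN)(\omega_j)=\Phi_j\otimes\tau_j\otimes\tau_j .
\]
Let $\pi_j$ be a channel with output $\mathbb C^{d_j}$ that acts on block $j$ by tracing out $\mathcal H_j$. The state $(\id\otimes(\pi_j\circ\cN))(\omega_j)$ has second marginal $I/d_j$. It is therefore the Choi state of a channel $\cG_j$ from $\mathbb C^{d_j}$ to $A$. Applying $\cN$ to its first system gives $\Phi_j\otimes\tau_j$, so $\cN(\cG_j(\xi))=\xi\otimes\tau_j$ for all $\xi$.

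Let $\cG$ measure $j$, discard $\mathcal H_j$, and apply $\cG_j$. Define it arbitrarily outside the support of $\sigma$. Then $\cN\circ\cG$ fixes $\cR$ pointwise, which is \eqref{eq:regular}. \hfill$\square$

\section{Achievability Proof of Theorem~\ref{thm:ot}}\label{sec:ach}

\subsection{Preliminaries}

\subsubsection{A binary channel}
Let $\cN$ be non-regular and $\cT=\cN\otimes\cN$. Theorem~\ref{thm:structure} gives an extremal pair $\rho_0,\rho_1$ whose outputs $\sigma_x\triangleq\cT(\rho_x)$ satisfy
\begin{equation}
\varphi\triangleq F(\sigma_0,\sigma_1)>0. \label{eq:fid}
\end{equation}
Let $\lambda_0<\lambda_1$ be the extreme eigenvalues of the associated $\cT^\dagger(O)$. Set $E\triangleq\frac12I+\kappa(O-\frac{\lambda_0+\lambda_1}2I)$, with $\kappa>0$ so small that $\frac14I\leq E\leq\frac34I$. For some $p\in[\frac14,\frac12)$, we then have
\begin{equation}
\cT^\dagger(E)=(1-p)P+p(I-P),\qquad0\leq P\leq I,\qquad\Tr[P\rho_x]=x. \label{eq:bsc}
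\end{equation}
Honest Bob measures $\{I-E,E\}$ to obtain a bit $y$. By \eqref{eq:bsc}, this is equivalent to measuring the channel input with $\{I-P,P\}$ and passing the result $x$ through a binary symmetric channel with crossover probability $p$. The equivalence holds for all inputs, including entangled ones.

\subsubsection{Words}
Let $r\geq3$ be odd. A \emph{word} consists of $r$ uses of $\cT$. To send a bit $b$ in a word, Alice draws $x\in\{0,1\}^r$ uniformly among the strings of weight $(r-1)/2+b$, and inputs $\bigotimes_i\rho_{x_i}$. Call these two weights \emph{legal}. Let $\zeta_b$ be the resulting output state, averaged over $x$. The word is \emph{constant} if Bob's outcomes are $0^r$ or $1^r$, and its \emph{value} is then the repeated bit.

\begin{lemma}\label{lem:word}
\begin{enumerate}[(i)]
\item If $x$ has weight $w$, the word is constant with a probability $q(w)$ that is strictly increasing in $|w-r/2|$. Its minimum $q_0>0$ is attained exactly at the legal weights.
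\item Given that an honestly sent word is constant, its value equals $b$ with probability $1-p$.
\item $\frac12\|\zeta_0-\zeta_1\|_1\leq\pi/(\varphi^2\sqrt r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The outcomes $0^r$ and $1^r$ have probabilities $p^w(1-p)^{r-w}$ and $(1-p)^wp^{r-w}$. Their sum is
\[
q(w)=2(p(1-p))^{r/2}\cosh\Big((w-\tfrac r2)\ln\tfrac{1-p}p\Big),
\]
which gives (i). Their ratio at the legal weights gives (ii).

For (iii), take purifications $\psi_0,\psi_1$ of $\sigma_0,\sigma_1$ with overlap $\varphi$. The two singular values of $\psi_0+e^{i\vartheta}\psi_1$ have product $1-\varphi^2$, and their squares sum to $2+2\varphi^2\cos\vartheta$. Put $\Sigma_\vartheta\triangleq(\sigma_0+e^{i\vartheta}\sigma_1)/2$. The partial trace does not increase the trace norm of any operator, so for $|\vartheta|\leq\pi$,
\[
\|\Sigma_\vartheta\|_1\leq\sqrt{1-\varphi^2\sin^2(\vartheta/2)}\leq e^{-\varphi^2\vartheta^2/(2\pi^2)} .
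\]
Let $w=(r-1)/2$ and $\mu\triangleq2^{-r}\binom rw=2^{-r}\binom r{w+1}\geq1/(2\sqrt r)$. The Fourier coefficients of $\Sigma_\vartheta^{\otimes r}$ at frequencies $w$ and $w+1$ are $\mu\zeta_0$ and $\mu\zeta_1$. Therefore
\[
\mu\|\zeta_0-\zeta_1\|_1\leq\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{-i\vartheta}|\,\|\Sigma_\vartheta\|_1^r\,d\vartheta
\leq\frac1{2\pi}\int_{\mathbb R}|\vartheta|e^{-r\varphi^2\vartheta^2/(2\pi^2)}d\vartheta=\frac\pi{r\varphi^2}.\qedhere
\]
\end{proof}

\subsubsection{Interactive hashing}
We use the classical protocol of \cite[Lemma II.5]{kww}. Bob inputs $W\in\{0,1\}^k$, and the transcript determines two distinct strings $W_0,W_1$. If Bob is honest, then $W=W_D$ for a bit $D$. If $W$ is also uniform and independent of Alice's view, then $D$ is uniform given her final view, whatever she does. If Alice is honest, then for every fixed $\mathcal B\subseteq\{0,1\}^k$,
\begin{equation}
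\Pr[W_0,W_1\in\mathcal B]\leq16\,|\mathcal B|\,2^{-k}. \label{eq:ih}
\end{equation}
This bound also applies to a quantum Bob, because his reply probabilities, given the transcript so far, define a classical strategy.

\subsubsection{A multiplicative code}
Let $\FF$ be the field with $256$ elements, and let $\omega_1,\ldots,\omega_8$ be a basis of $\FF$ over $\FF_2$. The following construction is standard \cite{cc}.

\begin{lemma}\label{lem:code}
Let $t$ be a power of $16$. There is a finite-dimensional space $\mathcal V$ of functions, with $\FF$-valued evaluations at points $P_1,\ldots,P_{8t+1}$ and $Q=(Q_1,\ldots,Q_t)$, such that:
\begin{enumerate}[(i)]
\item the evaluations at $Q$ and at any $t$ of the points $P_i$ are linearly independent functionals on $\mathcal V$;
\item a linear map $\Gamma:\FF^{8t+1}\to\FF^t$ sends $(f(P_i)g(P_i))_i$ to $(f(Q_k)g(Q_k))_k$ for all $f,g\in\mathcal V$.
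\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:code}. \end{proof}

\subsection{Coding Scheme}

Fix the following constants, in this order:
\begin{itemize}
\item $\bar p\in(\frac p2+\frac14,\frac12)$, $\theta\triangleq(1-h(\bar p))/4$, and $\gamma\in(0,\frac12)$ with $h(\gamma)\leq\theta$;
\item an odd $r\geq(2\pi/(\gamma\varphi^2))^2$, and $\Delta\triangleq q_0\big(q(\frac{r+3}2)-q_0\big)>0$;
\item a power of two $J$ with $(1-q_0^2)^J\leq\frac12$.
\end{itemize}
The growing parameter is a power of two $L$. Set
\[
t\triangleq L^4,\qquad\ell\triangleq\lfloor\theta L/8\rfloor,\qquad m\triangleq t\ell,\qquad\ell_S\triangleq\lceil(h(\bar p)+\theta)L\rceil .
\]
A \emph{cell} consists of two words, numbered $0$ and $1$. It is \emph{accepted} if both are constant. A \emph{slot} has $J$ cells and a \emph{block} has $L$ slots. The blocks are indexed by $\beta=(i,e)\in[8t+1]\times[8]$. The total number of cells is $n_{\rm cell}\leq72JL^5$.

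\medskip
\noindent\textbf{Algorithm 1} (string oblivious transfer; Bob's choice is $c$).
\begin{enumerate}
\item \emph{Transmission.} Alice sends an independent uniform bit in every word. Bob measures every output of $\cT$ with $\{I-E,E\}$.

\item \emph{Abort test.} Bob aborts if more than $q_0^2n_{\rm cell}+\Delta t/2$ cells are accepted.

\item \emph{Selection.} Bob draws $f\in\mathcal V$ uniformly subject to $f(Q_k)=c$ for all $k$. He defines bits $u_\beta$ by $f(P_i)=\sum_eu_{(i,e)}\omega_e$. The blocks $\beta$ are then processed in turn.
\begin{enumerate}
\item In each slot, Bob picks a uniform accepted cell, or a uniform cell if none is accepted. His picks form $W\in[J]^L$, viewed as a bit string.
\item The parties run interactive hashing on $W$. Bob announces $a\triangleq D\oplus u_\beta$.
\item For $j\in\{0,1\}$, Alice forms $X_{\beta,j}\in\{0,1\}^L$. Its entry for a slot is the bit she sent in word $j$ of the cell that $W_{j\oplus a}$ selects there.
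\item Bob forms $Y_\beta\in\{0,1\}^L$. Its entry for a slot is the value of word $u_\beta$ in his picked cell, or a random bit if that cell is not accepted.
\end{enumerate}

\item \emph{Block keys.} For each $\beta$ and $j$, Alice draws a uniform invertible $L\times L$ binary matrix $G_{\beta,j}$. She splits
\[
G_{\beta,j}X_{\beta,j}=(S_{\beta,j},K_{\beta,j},\Xi_{\beta,j})
\]
into parts of $\ell_S$ bits, $8\ell$ bits, and the remaining bits, which number at least $2\theta L-1$. She announces $G_{\beta,j}$ and $S_{\beta,j}$, regards $K_{\beta,j}$ as an element of $\FF^\ell$, and discards $\Xi_{\beta,j}$.

Bob estimates $X_{\beta,u_\beta}$ by the unique string within distance $\bar pL$ of $Y_\beta$ that is consistent with $S_{\beta,u_\beta}$. If there is no such unique string, he uses $0^L$ and does not abort. He computes the corresponding $K_{\beta,u_\beta}$.

\item \emph{Combining.} Alice draws a uniform $g\in\mathcal V^\ell$. For each $\beta=(i,e)$ she announces
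\[
d_\beta\triangleq K_{\beta,0}+K_{\beta,1}+\omega_eg(P_i)\in\FF^\ell .
\]
Applying $\Gamma$ to each of the $\ell$ coordinates, she sets
\[
\Theta_0\triangleq\Gamma\Big(\big(\textstyle\sum_eK_{(i,e),0}\big)_i\Big),\qquad\Theta_1\triangleq\Theta_0+g(Q).
\]
Bob computes $\widehat\Theta\triangleq\Gamma\big((\sum_e[K_{\beta,u_\beta}+u_\beta d_\beta])_i\big)$, where $\beta=(i,e)$.

\item \emph{Transfer.} Alice draws independent uniform $\FF_2$-linear maps $H_0,H_1:\FF^{t\ell}\to\{0,1\}^m$. She announces them, together with $A_j\oplus H_j(\Theta_j)$ for $j\in\{0,1\}$. Bob adds $H_c(\widehat\Theta)$ to the string with index $c$ and outputs the result.
\end{enumerate}

\subsection{Coding Scheme Analysis}

The scheme uses $\cN$ at most $288rJL^5$ times, and $m\geq\theta L^5/16$ for large $L$. Given $n$, take the largest power of two $L$ with $288rJL^5\leq n$. Then $m=\Omega(n)$ and $L=\Omega(n^{1/5})$. It remains to verify Definition~\ref{def:secure} with $\nu=2^{-\Omega(L)}$.

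\subsubsection{Correctness}
Honest cells are accepted independently with probability $q_0^2$. By Hoeffding's inequality, the test fails with probability at most
\begin{equation}
\exp\big(-\Delta^2t^2/(2n_{\rm cell})\big)=2^{-\Omega(L^3)}. \label{eq:test}
\end{equation}
We bound the decoding error without conditioning on the test.

Since $W_{u_\beta\oplus a}=W$, the strings $Y_\beta$ and $X_{\beta,u_\beta}$ refer to the same words. By Lemma~\ref{lem:word}(ii) and the choice of $J$, they differ independently in each slot with probability at most $\frac p2+\frac14<\bar p$. At most $2^{h(\bar p)L}$ strings lie within distance $\bar pL$ of $Y_\beta$. Each wrong one is consistent with $S_{\beta,u_\beta}$ with probability at most $2^{-\ell_S}$. So all $O(L^4)$ blocks are decoded correctly, except with probability $2^{-\Omega(L)}$.

In characteristic two,
\begin{equation}
K_{\beta,u_\beta}+u_\beta d_\beta=K_{\beta,0}+u_\beta\omega_eg(P_i). \label{eq:ole}
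\end{equation}
Summing over $e$ and using Lemma~\ref{lem:code}(ii) gives $\widehat\Theta=\Theta_0+c\,g(Q)=\Theta_c$. Hence Bob outputs $A_c$.

\subsubsection{Simulation against a dishonest Alice}
By \eqref{eq:bsc}, we may measure all of Alice's channel inputs with $\{I-P,P\}$. This gives a classical string $x$, which Bob receives through the binary symmetric channel. Call a cell \emph{illegal} if one of its words has an illegal weight in $x$.

Every cell is accepted with probability at least $q_0^2$, and every illegal cell with probability at least $q_0^2+\Delta$. Thus, if more than $t$ cells are illegal, Bob aborts in Step 2 except with probability \eqref{eq:test}.

\begin{lemma}\label{lem:alice}
Fix $x$ with at most $t$ illegal cells, and fix Alice's messages. The distribution of Bob's messages does not depend on $c$.
\end{lemma}
\begin{proof}
Call a block \emph{clean} if it has no illegal cell. Condition on all of Bob's measurement outcomes in the other blocks, and on the number of accepted cells in each slot of each clean block. These data are independent of $(c,f)$, and they determine Step 2.

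Within a clean slot, the acceptance indicators are exchangeable, so Bob's pick is uniform given their sum. The strings $W$ of the clean blocks are therefore independent and uniform. In such a block, the hashing messages do not involve $u_\beta$, and $D$ is uniform given them. Hence $a$ is uniform too, and the distribution of these messages does not depend on $f$.

At most $t$ blocks are not clean, and they are determined by $x$. Their messages depend on $c$ only through at most $t$ values $f(P_i)$. By Lemma~\ref{lem:code}(i), these values are jointly uniform for either $c$. Bob sends nothing after Step 3.
\end{proof}

The simulator runs Alice's strategy, measures $x$, and plays honest Bob with choice $0$ to generate $VM$. For each $c$, it then samples $A_c'$ from the conditional distribution of the output of honest Bob with choice $c$, given $x$ and $M$. It uses a default value if this distribution is undefined.

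To compare the two experiments, let $\pi_c(\mu,o|x)$ be the probability that Bob sends his messages in the transcript $\mu$ and outputs $o$, when Alice sends hers. Given $C=c$, the real final state is
\[
\sum_{x,\mu,o}\pi_c(\mu,o|x)\,|o\rangle\langle o|\otimes(\mathcal A_{x,\mu}\otimes\id_R)(\rho_c^{ZR}).
\]
Here the CP maps $\mathcal A_{x,\mu}:Z\to VM$ describe Alice and the measurement of $x$, and do not depend on $c$. The simulated state has $\pi_0(\mu|x)\pi_c(o|\mu,x)$ in place of $\pi_c(\mu,o|x)$.

By Lemma~\ref{lem:alice}, these coefficients agree when at most $t$ cells are illegal. For any other $x$, they agree on the transcripts that abort in Step 2, and the remaining transcripts have probability at most \eqref{eq:test}. This proves Condition 3.

\subsubsection{Simulation against a dishonest Bob}
A quantum Bob could try to make his choices in superposition. The next lemma extracts classical choices from the discarded strings $\Xi_{\beta,j}$. We again write $u_\beta$ for them. If the protocol has already aborted, set $u_\beta=0$ and draw the keys at random.

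\begin{lemma}\label{lem:bob}
A simulator that plays Alice and the channel can perform Steps 1--4 and also produce bits $u_\beta$, with the following properties.
\begin{enumerate}[(i)]
\item The joint state of the keys, the transcript, and all external registers is exactly the real one. The external registers are Bob's, the inputs $A_0A_1$, and $R$.
\item This state, extended by $(u_\beta)_\beta$, is $2^{-\Omega(L)}$-close to one in which the keys $(K_{\beta,1-u_\beta})_\beta$ are uniform and independent of everything else in it.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose purifications $|\zeta_0\rangle,|\zeta_1\rangle$ of the two word states with overlap $F(\zeta_0,\zeta_1)$. For each word, the simulator prepares
\[
\big(|0\rangle|\zeta_0\rangle+|1\rangle|\zeta_1\rangle\big)/\sqrt2 .
\]
It gives Bob the channel output and keeps the first qubit, which represents Alice's bit. After Step 3, the strings $X_{\beta,j}$ are disjoint registers of $L$ such qubits. The simulator applies the unitary $|v\rangle\mapsto|G_{\beta,j}v\rangle$ to each. It measures the $S$ and $K$ parts in the computational basis, and the $\Xi$ part in the Hadamard basis. Alice does not use her bits before Step 4 and never uses $\Xi$, so (i) holds.

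The unitary maps the Hadamard basis state with label $v$ to the one with label $\widehat G_{\beta,j}v$, where $\widehat G\triangleq(G^{T})^{-1}$. Call $v\in\{0,1\}^L$ a \emph{candidate} for $(\beta,j)$ if it has weight at most $\gamma L$ and the $\Xi$ part of $\widehat G_{\beta,j}v$ equals the measured outcome. Let $1-u_\beta$ be the least $j$ that has a candidate. Let $\widehat k_\beta$ be the $K$ part of $\widehat G_{\beta,j}v$ for its first candidate $v$. Use default values if neither index has a candidate.

We claim that measuring every $K_{\beta,1-u_\beta}$ in the Hadamard basis would give $\widehat k_\beta$, except with probability $\epsilon=2^{-\Omega(L)}$. These measurements and those of the $\Xi$ parts are functions of the Hadamard labels of the original qubits. Steps 1--3 do not act on those qubits. To compute the probability, we may therefore measure all of them in the Hadamard basis at the start.

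By Lemma~\ref{lem:word}(iii), each qubit independently has label $1$ with probability
\[
\tfrac12\big(1-F(\zeta_0,\zeta_1)\big)\leq\gamma/4 .
\]
Call a cell \emph{marked} if one of its two labels is $1$. This has probability at most $\gamma/2$. For a given block, let $\mathcal B\subseteq[J]^L$ consist of the strings that select more than $\gamma L$ marked cells. Hoeffding's inequality gives $\mathbb E|\mathcal B|\leq J^Le^{-\gamma^2L/2}$.

Given the labels, $\mathcal B$ is fixed before the hashing begins. By \eqref{eq:ih}, both $W_0$ and $W_1$ lie in $\mathcal B$ with probability at most $16e^{-\gamma^2L/2}$. Outside this event, the true label of $X_{\beta,0}$ or of $X_{\beta,1}$ has weight at most $\gamma L$, so it is a candidate.

The matrices $\widehat G_{\beta,j}$ are uniform and independent of the labels, and at most $2^{\theta L}$ strings have weight at most $\gamma L$. So the probability that either index has a candidate other than its true label is at most $2\cdot2^{\theta L}\cdot2^{-(2\theta L-1)}$. Outside these two events, $\widehat k_\beta$ is correct. The claim follows with
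\[
\epsilon=72L^4\big(16e^{-\gamma^2L/2}+2^{2-\theta L}\big).
\]

Now consider the state after the $\Xi$ measurements and before the $S$ and $K$ measurements. By gentle measurement, it is $\sqrt\epsilon$-close to a state in which, given the classical record, each $K_{\beta,1-u_\beta}$ is in the pure Hadamard state $\widehat k_\beta$. In that state, measuring these registers in the computational basis gives uniform outcomes, independent of the record and of all other registers. This proves (ii).
\end{proof}

Consider Steps 5 and 6 applied to the ideal state of Lemma~\ref{lem:bob}(ii). Each $d_\beta$ is masked by its own uniform key $K_{\beta,1-u_\beta}$. Thus $g$ is uniform and independent of the external registers, the transcript through Step 5, and $(u_\beta,K_{\beta,u_\beta})_\beta$. Condition on these classical values. By \eqref{eq:ole}, $\Theta_j$ equals a constant plus $\Lambda_j(g)$, where
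\[
\Lambda_0(g)\triangleq\Gamma\Big(\big(\textstyle\sum_eu_{(i,e)}\omega_eg(P_i)\big)_i\Big),\qquad\Lambda_1(g)\triangleq\Lambda_0(g)+g(Q).
\]
By Lemma~\ref{lem:code}(i), $\Lambda_1-\Lambda_0$ has rank $t\ell=m$ over $\FF$. Hence there is a bit $c'$, determined by $(u_\beta)_\beta$, such that $\Lambda_{1-c'}$ has rank at least $m/2$.

Then $\Theta_{1-c'}$ has min-entropy at least $4m$ bits. Given $H_{c'}$ and $H_{c'}(\Theta_{c'})$, its average min-entropy is still at least $3m$. By the leftover hash lemma \cite{dors}, $H_{1-c'}(\Theta_{1-c'})$ is $2^{-m}$-close to uniform and independent of these data and of $H_{1-c'}$. The classical lemma suffices because $g$ is independent of the quantum registers.

The simulator runs Lemma~\ref{lem:bob} and Step 5, neither of which uses Alice's inputs. It computes $c'$ and requests $A_{c'}$. It then performs Step 6 with a uniform string in place of the other masked message. The triangle inequality bounds its error by $2^{-\Omega(L)}+2^{-m}$. This proves Condition 2 and Theorem~\ref{thm:ot}(i). \hfill$\square$

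\begin{remark}\label{rem:robust}
The proof uses only \eqref{eq:bsc} for an honest Bob and \eqref{eq:fid} for the states available to a dishonest Bob. It therefore tolerates a Bob who also receives a fixed part of each environment, provided his two states remain non-orthogonal. It also applies in infinite dimension whenever \eqref{eq:fid} and \eqref{eq:bsc} hold.

For example, let $\cT$ be a pure-loss bosonic channel of transmissivity $\eta\in(0,1)$, and let $O=|1\rangle\langle1|$. Then $\cT^\dagger(O)=\sum_kk\eta(1-\eta)^{k-1}|k\rangle\langle k|$ attains its minimum at the vacuum and its maximum at a number state. The two outputs overlap on the vacuum. The rate is thus positive even if a dishonest Alice has unbounded energy and a dishonest Bob has any fixed transmissivity below one.
\end{remark}

\section{Converse Proof of Theorem~\ref{thm:ot}}\label{sec:conv}

It suffices to treat string protocols with $m=1$. Indeed, strings can be padded, and a quantum-state protocol gives a string protocol by encoding and measuring in the computational basis.

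Suppose that \eqref{eq:regular} holds, and take a $\nu$-secure protocol. Replace each use of $\cN$ as follows. Alice applies $\cN$ herself, sends the output over a noiseless quantum link, and Bob applies $\cN\circ\cG$. Honest executions are unchanged by \eqref{eq:regular}. A dishonest Bob receives the same systems as before. A dishonest Alice who sends $\xi$ achieves what she could have achieved by inputting $\cG(\xi)$ to $\cN$. The new protocol is therefore $\nu$-secure and uses only noiseless communication and, possibly, an initial pure state.

We now apply the attack of \cite{mayers,lo}. Let Alice choose uniform bits $A_0,A_1$ and keep copies of them. Purify both parties' operations, and let $|\psi_c\rangle$ be the final bipartite pure state for choice $c$.

Purified Alice is an allowed dishonest strategy, and her simulated state is independent of $C$. Her marginals of $\psi_0$ and $\psi_1$ are thus $2\nu$-close. By Uhlmann's theorem, a unitary $U$ on Bob's side satisfies $\|U|\psi_0\rangle-|\psi_1\rangle\|\leq2\sqrt\nu$. Let $\Pi_c$ project onto the event that Bob's output equals $A_c$. Correctness gives $\|(I-\Pi_c)|\psi_c\rangle\|\leq\sqrt\nu$.

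A dishonest Bob runs the purified protocol with choice $0$, measures his output, applies $U$, and measures his output again. He obtains both bits with probability
\[
\|\Pi_1U\Pi_0|\psi_0\rangle\|^2\geq(1-4\sqrt\nu)^2\qquad(\nu\leq1/16).
\]
Condition 2 limits this probability to $\frac12+\nu$. At $\nu=1/200$, these bounds give $0.514<0.505$, a contradiction. \hfill$\square$

\section{Proof of Theorem~\ref{thm:qot}}\label{sec:qot}

Encoding in the computational basis gives $C_{\rm QOT}\leq C_{\rm OT}$. An honest execution with $C=0$, in which Alice keeps a system maximally entangled with $A_0$, generates $m$ Bell pairs with error $\nu$. Hence $C_{\rm QOT}\leq Q_2$.

For the lower bound, Alice draws two uniform $2m$-bit keys and offers them by string oblivious transfer. She applies to each $A_j$ the Pauli operator indexed by key $j$. She then transmits both encrypted systems using a two-way assisted quantum code. Bob decrypts the one for which he has the key. For vanishing error, this takes
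\[
(1+o(1))\,2m\left(\frac1{C_{\rm OT}}+\frac1{Q_2}\right)
\]
channel uses, which gives the stated rate. Correctness is immediate.

Against a dishonest Bob, apply Condition 2 to the first phase, placing $A_0A_1$ and a copy of the keys in the reference. Up to the error of that phase, Bob's state depends only on one key, with index $c'$. The other encrypted system is then maximally mixed and independent of everything else. The simulator draws key $c'$ itself, requests and encrypts $A_{c'}$, and transmits it together with a maximally mixed system.

Against a dishonest Alice, Condition 3 for the first phase extracts both keys. Bob's operations during the transmission do not depend on $C$, so the simulator can perform them. It decrypts both received systems and submits them as $A_0',A_1'$. The last claim of the theorem now follows from Theorem~\ref{thm:ot}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:states}}\label{sec:states}

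\subsection{Converse}
Suppose that \eqref{eq:trivial} holds. Replace each copy of $\rho$ by the pure state $\sum_j\sqrt{p_j}\,|j\rangle|j\rangle|\psi_j\rangle$. Each honest party measures $j$ and prepares its own noise state $\alpha_j$ or $\beta_j$. Because the honest party measures $j$, the other party holds what it could have obtained from $\rho$ by discarding its noise system. Security is preserved, and Section~\ref{sec:conv} applies.

\subsection{Achievability}
Restrict to the local supports, and define the channel
\[
\cN(\xi)\triangleq\Tr_A\big[(\rho_A^{-1/2}\xi^T\rho_A^{-1/2}\otimes I)\rho\big].
\]
Then $\rho=(\id\otimes\cN)(\psi)$ for $|\psi\rangle=\sum_k\rho_A^{1/2}|k\rangle\otimes|k\rangle$. Define $\cN'$ in the same way with the parties exchanged.

Suppose that $\cN$ is not regular. We implement Step 1 of Algorithm 1 with groups of $2r$ copies of $\rho$. Let $\xi_b$ be Alice's average input state for a word carrying $b$. On each group, she performs a measurement with outcomes $0$, $1$, and failure, where outcome $b$ has the operator
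\[
\kappa\,(\rho_A^{\otimes2r})^{-1/2}\xi_b^T(\rho_A^{\otimes2r})^{-1/2}
\]
for a small constant $\kappa>0$. This outcome has probability $\kappa$ and leaves Bob with $\zeta_b$. Alice measures $\lceil2n_{\rm cell}/\kappa\rceil$ groups and announces the first $2n_{\rm cell}$ successes as the words. She aborts if there are too few, which has exponentially small probability. The rest of Algorithm 1 uses only her bits $b$.

Given this announcement, the selected groups are distributed as in Step 1, and the other groups are independent of them. A dishonest Bob could thus generate the extra data himself. A dishonest Alice could reproduce her attack over $\cN$ by preparing copies of $\psi$ and sending the second halves of the announced groups. Hence Algorithm 1 remains secure, at a positive rate. If $\cN'$ is not regular, exchange the parties.

It remains to show that $\rho$ is trivial when both channels are regular. The state $\rho$ lies in the tensor product of the ranges of $\cN'$ and $\cN$. By \eqref{eq:range}, $\rho=(\iota_A\otimes\iota_B)(\omega)$. Here $\omega$ is a state in $\mathcal A\otimes\mathcal B$, where $\mathcal A$ and $\mathcal B$ are direct sums of matrix algebras, and $\iota_A,\iota_B$ append a fixed noise state to each block.

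Consider the CP map $\Lambda:\mathcal A\to\mathcal B$ given by $\Lambda(a)\triangleq\Tr_{\mathcal A}[(a^T\otimes I)\omega]$. It is onto because $\cN$ has range $\iota_B(\mathcal B)$, and one-to-one because $\cN'$ has range $\iota_A(\mathcal A)$. The identity $\cN\circ\cG\circ\iota_B=\iota_B$ gives
\[
\Lambda^{-1}(b)=\Big[\iota_A^\dagger\big(\rho_A^{-1/2}\,\cG(\iota_B(b))^T\rho_A^{-1/2}\big)\Big]^T .
\]
This map is CP, since the two transposes enclose a CP map.

Therefore $a\mapsto\Lambda(I)^{-1/2}\Lambda(a)\Lambda(I)^{-1/2}$ is a unital CP bijection with a CP inverse. The Schwarz inequality, applied to this map and its inverse, holds with equality, so the map is a $*$-isomorphism. After relabeling the blocks, $\Lambda(a)=\bigoplus_jV_ja_jV_j^\dagger$. Its Choi operator $\omega$ then has rank one on each pair of equal labels and vanishes on the other pairs. This is \eqref{eq:trivial}. \hfill$\square$

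\section{Concluding Remarks}\label{sec:concl}

For finite-dimensional channels, the equation $\cN\circ\cG\circ\cN=\cN$ is the only obstruction to maliciously secure oblivious transfer of strings. For quantum messages, the only further requirement is the ability to distribute entanglement. The rates of our scheme are small, and we have not made its decoder or simulators efficient. We have not determined the values of the capacities, or whether a nontrivial state always gives a positive rate with either party as the sender.

\appendices

\section{Proof of Corollary~\ref{cor:qubit}}\label{app:qubit}

The three listed types of channel are regular. Conversely, let $\cN$ be regular. By \eqref{eq:range}, its range is one-dimensional, is the diagonal algebra of some basis, or is $\mathbb M_2$. In each case $\cN\circ\cG$ fixes the range.

In the first case, $\cN$ is constant. In the second, $\cN$ records a two-outcome measurement for which each outcome is certain on some input. On a qubit, this is a measurement in an orthonormal basis. In the third, $\cN\circ\cG=\id$, so $\cN$ is unitary.

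The first two types break entanglement, and entanglement-breaking channels have $Q_2=0$. Any qubit channel that does not break entanglement has an entangled two-qubit Choi state, which is distillable \cite{hhh}, so $Q_2>0$. Theorems~\ref{thm:ot} and~\ref{thm:qot} complete the proof.

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

For every $t=16^i$ with $i\geq1$, the tower in \cite{gs} contains a function field over $\FF$ with genus at most $t$ and at least $15t$ rational places. Choose distinct rational places $P_\infty$, $P_1,\ldots,P_{8t+1}$, and $Q_1,\ldots,Q_t$. Let $\mathcal V$ be the Riemann--Roch space of $4tP_\infty$.

Subtracting $2t$ of the evaluation places leaves a divisor of degree $2t$, which is at least twice the genus. By the Riemann--Roch theorem, the dimension drops by exactly $2t$. This proves (i).

A product $fg$ lies in the space of $8tP_\infty$, whose nonzero elements have at most $8t$ zeros. Evaluation at $P_1,\ldots,P_{8t+1}$ is thus injective on that space. Composing a linear left inverse with evaluation at $Q$ gives $\Gamma$, which proves (ii).

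\end{document}
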